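\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Notation}[Theorem]{Notation}

\title[Wasserstein comparison for Boolean and monotone convolutions]{Sharp Wasserstein comparison for Boolean and monotone convolutions}
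\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

We determine, up to multiplicative constants, the modulus of continuity of the Boolean and monotone convolutions of probability measures on $[-1,1]$, when the factors are compared in the Wasserstein distance $W_p$, $1\le p\le\infty$, and the convolutions in $W_q$, $1\le q<\infty$. The modulus is $\varepsilon^{\min\{1/q,\,p/(p+2)\}}$, except at $(p,q)=(\infty,1)$, where it is $\varepsilon\log(1/\varepsilon)$. In particular, no $W_p$ with finite $p$ is subadditive under these convolutions. Subadditivity is recovered by using the operator norm and allowing couplings in non-tracial states. For the resulting metric on compactly supported measures we prove a Kantorovich--Rubinstein formula, valid up to a factor $2$.

\section{Introduction}

Many quantitative limit theorems are proved by replacing the summands of an independent sum one at a time. The method requires knowing how much a convolution can amplify an error in one of its factors. For the classical and free convolutions, errors measured in a Wasserstein distance are not amplified at all. This manuscript finds the exact order of the amplification for the Boolean and monotone convolutions, see Theorem \ref{thm:main}.

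Let $\Pc_c(\R)$ be the set of compactly supported probability measures on $\R$, and $\Pc(J)$ the set of those supported in an interval $J$. We write $\ast$, $\boxplus$, $\uplus$ and $\rhd$ for the classical, free, Boolean and monotone convolutions. The last two were introduced by Speicher and Woroudi \cite{SW} and by Muraki \cite{Mu}, and are recalled in Section \ref{subsec:convolutions}.

\begin{Definition}
For $1\le p\le\infty$, the \emph{$p$-Wasserstein distance} between $\mu,\nu\in\Pc_c(\R)$ is
\[
W_p(\mu,\nu)=\inf_\pi\norm{x-y}_{L^p(\pi)},
\]
where $\pi$ runs over the probability measures on $\R^2$ with marginals $\mu$ and $\nu$.
\end{Definition}

Biane and Voiculescu \cite{BiV} defined a non-commutative version by minimizing $\varphi(|a-b|^p)^{1/p}$ over self-adjoint elements $a,b$ with distributions $\mu,\nu$ in a \emph{tracial} $C^*$-probability space $(\mathcal A,\varphi)$. For measures on the line it coincides with $W_p$, see \cite{BiV,HN}, so we work with $W_p$ throughout. The following inequality is the Wasserstein counterpart of the estimates of Bercovici and Voiculescu \cite{BeV} for the L\'evy and Kolmogorov distances.

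\begin{Theorem}[{\cite[Lemma 3.3]{JV}, \cite[Lemma 2.1]{GJ}}]
If $\circledast\in\{\ast,\boxplus\}$, $1\le p<\infty$ and $\mu_i,\nu_i\in\Pc_c(\R)$, then
\begin{equation}\label{eqn:subadditive}
W_p(\mu_1\circledast\mu_2,\nu_1\circledast\nu_2)\le W_p(\mu_1,\nu_1)+W_p(\mu_2,\nu_2).
\end{equation}
\end{Theorem}

Jaramillo and Vazquez-Becerra \cite{JV} base their cumulant bounds for infinitely divisible distributions on \eqref{eqn:subadditive}, which they state also for $\circledast=\uplus$. However, the Boolean product of tracial states need not be tracial, and the inequality fails in that case.

\begin{Example}\label{exa:failure}
Let $\mu=(1-t)\delta_0+t\delta_1$ with $0<t<1$. By formula \eqref{eqn:two_point} below, $\delta_1\uplus\mu$ is supported on the two points $1\pm\sqrt t$. Since $\delta_1\uplus\delta_0=\delta_1$, we get
\[
W_1(\mu,\delta_0)=t
\qquad\text{and}\qquad
W_1(\delta_1\uplus\mu,\delta_1\uplus\delta_0)=\sqrt t .
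\]
One measure in each pair is a point mass, so non-commutative couplings give the same values. The example concerns the lemma only, and does not contradict the main theorem of \cite{JV}.
\end{Example}

This leads to our question: \emph{what replaces \eqref{eqn:subadditive} for the independences that do not preserve traces?} One can keep the distance and look for the correct inequality, or keep the inequality and remove the trace from the definition of the distance. We do both.

The quantitative results that we know for Boolean convolution concern particular limit laws. Rates of convergence to the symmetric Bernoulli law were obtained by Arizmendi and Salazar \cite{AS} and by Maejima and Sakuma \cite{MS}, and Wasserstein bounds for that target by C\'ebron and Pan \cite{CP}. Gaxiola and Jaramillo \cite{GJ} use \eqref{eqn:subadditive} only for $\ast$ and $\boxplus$, and treat the Boolean law of rare events with a coupling adapted to its two-point limit. We are not aware of an earlier determination of the modulus of continuity for arbitrary measures.

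\begin{Notation}
For $1\le p\le\infty$, $1\le q<\infty$ and $\varepsilon>0$, let
\[
\omega^{\circledast}_{p,q}(\varepsilon)=\sup\, W_q(\mu_1\circledast\mu_2,\nu_1\circledast\nu_2),
\]
where the supremum is over all $\mu_1,\mu_2,\nu_1,\nu_2\in\Pc([-1,1])$ with $W_p(\mu_1,\nu_1)+W_p(\mu_2,\nu_2)\le\varepsilon$. We read $p/(p+2)$ as $1$ when $p=\infty$. The symbol $\asymp$ means that each side is at most a constant multiple of the other.
\end{Notation}

\begin{Theorem}\label{thm:main}
Let $\circledast\in\{\uplus,\rhd\}$, $1\le p\le\infty$ and $1\le q<\infty$. For $0<\varepsilon\le1/2$ we have
\begin{equation}\label{eqn:main}
\omega^{\circledast}_{p,q}(\varepsilon)\asymp
\begin{cases}
\varepsilon^{\min\left\{\frac1q,\ \frac p{p+2}\right\}}, & \text{if }(p,q)\ne(\infty,1),\\[3pt]
\varepsilon\log(1/\varepsilon), & \text{if }(p,q)=(\infty,1),
\end{cases}
\end{equation}
with constants that depend only on $p$ and $q$.
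\end{Theorem}

\begin{Remark}
For $p=q$, the optimal H\"older exponent increases from $1/3$ at $p=1$ to $1/2$ at $p=2$, and equals $1/p$ afterwards. Thus Example \ref{exa:failure} is not the worst case. For finite $p$ the two regimes meet on the curve $q=1+2/p$, where no logarithm appears. The lower bounds are obtained with $\mu_1=\nu_1$ a point mass, so by Section \ref{subsec:convolutions} they already hold for spectral measures of rank-one perturbations.
\end{Remark}

We now remove the trace. For finite $p$, the infimum of $\varphi(|a-b|^p)^{1/p}$ over all states is not a metric, because it vanishes whenever $\mu$ and $\nu$ have the same mean and variance (Remark \ref{rem:degenerate}). The operator norm behaves better.

\begin{Definition}\label{def:D}
The \emph{non-tracial Wasserstein distance} between $\mu,\nu\in\Pc_c(\R)$ is
\[
\Dc(\mu,\nu)=\inf\norm{a-b},
\]
where $a$ and $b$ are self-adjoint elements with distributions $\mu$ and $\nu$ in an arbitrary $C^*$-probability space.
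\end{Definition}

Couplings of this kind were used by Jekel and Liu \cite[Section 8.2]{JL} to prove central limit estimates. Our contribution is to compute the infimum up to a factor $2$. Recall that $W_1$ is dual to the functions whose divided difference is bounded by $1$. For $\Dc$, the supremum norm of the divided difference has to be replaced with its trace norm. For a real function $f\in L^2(\mu+\nu)$, let $[f]_{\mu,\nu}\in[0,\infty]$ be the infimum of the trace norms of the trace class operators $Z:L^2(\mu)\to L^2(\nu)$ whose kernels satisfy
\begin{equation}\label{eqn:loewner}
(y-x)\,Z(y,x)=f(y)-f(x)\qquad\text{for }\mu\otimes\nu\text{-almost every }(x,y).
\end{equation}
If $\mu$ and $\nu$ have no common atom, there is at most one such $Z$. Define
\[
\Kc(\mu,\nu)=\sup\left\{\int f\,d\nu-\int f\,d\mu\ :\ [f]_{\mu,\nu}\le1\right\}.
\]

\begin{Theorem}\label{thm:duality}
The function $\Dc$ is a metric on $\Pc_c(\R)$, it is bounded by $W_\infty$, and
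\begin{equation}\label{eqn:D_subadditive}
\Dc(\mu_1\circledast\mu_2,\nu_1\circledast\nu_2)\le\Dc(\mu_1,\nu_1)+\Dc(\mu_2,\nu_2)
\end{equation}
for each $\circledast\in\{\ast,\boxplus,\uplus,\rhd\}$. Moreover, for all $\mu,\nu\in\Pc_c(\R)$,
\begin{equation}\label{eqn:duality}
\Kc(\mu,\nu)\le\Dc(\mu,\nu)\le2\,\Kc(\mu,\nu).
\end{equation}
\end{Theorem}

The main assertion is the upper bound in \eqref{eqn:duality}. We do not know the best constant in it. For measures with densities bounded above and below, the formula becomes explicit: removing the trace turns a Lipschitz seminorm into a Zygmund seminorm.

\begin{Corollary}\label{cor:zygmund}
Suppose that $\mu,\nu\in\Pc([-1,1])$ have densities with values in $[1/M,M]$ on $[-1,1]$, and that these densities agree outside $[-\frac12,\frac12]$. Let $\phi(x)=\int(x-s)_+\,(\mu-\nu)(ds)$. Then, with constants that depend only on $M$,
\[
\Dc(\mu,\nu)\asymp\sup_{x\in\R,\ t>0}\frac{|\phi(x+t)-2\phi(x)+\phi(x-t)|}{t},
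\qquad\text{whereas}\qquad
W_\infty(\mu,\nu)\asymp\sup_{x\in\R}|\phi'(x)|.
\]
\end{Corollary}

The proof of Theorem \ref{thm:main} rests on one inequality at the critical exponent:
\begin{equation}\label{eqn:critical}
W_{1+2/p}(\mu\uplus\rho,\nu\uplus\rho)^{1+2/p}\le C_p\,W_p(\mu,\nu),
\qquad 1\le p<\infty,\quad\mu,\nu,\rho\in\Pc([-1,1]).
\end{equation}
To obtain it, we move $\mu$ towards $\nu$ and express the derivative of $\mu\uplus\rho$ through a signed measure $\sigma$. The resulting kernels are singular where $\sigma$ and $\mu$ are close to each other. A two-weight estimate shows that these measures cannot both be large on a short interval, and this suffices to integrate the singularities.

Section \ref{sec:preliminaries} recalls the convolutions and states the two results from operator theory that we use. Section \ref{sec:distance} contains the proofs of Theorem \ref{thm:duality} and Corollary \ref{cor:zygmund}. Theorem \ref{thm:main} is proved in Section \ref{sec:main}.

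\section{Preliminaries}\label{sec:preliminaries}

\subsection{Non-commutative probability}

Let $A$ be a bounded self-adjoint operator on a Hilbert space $\Hc$, and let $\xi\in\Hc$ be a unit vector. The \emph{distribution of $A$ at $\xi$} is the measure $\mu$ such that $\int f\,d\mu=\langle f(A)\xi,\xi\rangle$ for all continuous $f$. The GNS representation preserves distributions and does not increase norms, so it suffices to consider vector states in Definition \ref{def:D}.

The map $f\mapsto f(A)\xi$ extends to an isometry $V_A:L^2(\mu)\to\Hc$ whose range reduces $A$. If $X$ denotes multiplication by the variable on $L^2(\mu)$, then
\begin{equation}\label{eqn:cyclic}
V_A1=\xi,\qquad V_A^*\xi=1,\qquad AV_A=V_AX,\qquad V_A^*A=XV_A^*.
\end{equation}
We write $\norm{\cdot}_1$ for the trace norm, $[X,S]$ for $XS-SX$, and $uv^*$ for the operator $w\mapsto\langle w,v\rangle u$.

\subsection{Convolutions}\label{subsec:convolutions}

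The Cauchy transform of a finite signed measure $\sigma$ is $G_\sigma(z)=\int(z-s)^{-1}\sigma(ds)$. For a probability measure $\mu$ we put $F_\mu=1/G_\mu$. The Boolean and monotone convolutions are characterized by
\begin{equation}\label{eqn:F}
F_{\mu\uplus\rho}(z)=F_\mu(z)+F_\rho(z)-z
\qquad\text{and}\qquad
F_{\mu\rhd\rho}=F_\mu\circ F_\rho,
\end{equation}
see \cite{SW,Mu,Fr}. Comparing Cauchy transforms gives
\begin{equation}\label{eqn:mixture}
\delta_x\rhd\rho=\delta_x\uplus\rho
\qquad\text{and}\qquad
\mu\rhd\rho=\int(\delta_x\uplus\rho)\,\mu(dx).
\end{equation}
If $A$ has distribution $\rho$ at $\xi$, then the rank-one perturbation $A+x\,\xi\xi^*$ has distribution $\delta_x\uplus\rho$ at $\xi$, by the resolvent identity.

More generally, let $A_i$ act on $\Hc_i$ with distribution $\mu_i$ at $\xi_i$, and put $P_i=\xi_i\xi_i^*$. The operators
\begin{equation}\label{eqn:models}
A_1\otimes1+1\otimes A_2,\qquad A_1\otimes P_2+P_1\otimes A_2,\qquad A_1\otimes P_2+1\otimes A_2
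\end{equation}
have distributions $\mu_1\ast\mu_2$, $\mu_1\uplus\mu_2$ and $\mu_1\rhd\mu_2$ at $\xi_1\otimes\xi_2$. The free product of the pointed spaces $(\Hc_i,\xi_i)$ gives a model for $\mu_1\boxplus\mu_2$; see \cite{JL} for a common framework for the non-classical products. In all four cases the model is $j_1(A_1)+j_2(A_2)$, where $j_1,j_2$ are $*$-homomorphisms that depend only on the pointed spaces.

In particular, convolutions of two measures in $\Pc([-1,1])$ belong to $\Pc([-2,2])$. Their moments are polynomials in the moments of the factors, so the convolutions are weakly continuous on $\Pc([-1,1])^2$.

\subsection{Divided differences}

We write $f[x_0,\dots,x_n]$ for the divided differences of $f$, with repeated nodes allowed when $f$ is smooth. They are bounded by the supremum of $|f^{(n)}|/n!$ on the convex hull of the nodes. For a polynomial $f$ and a circle surrounding the nodes,
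\begin{equation}\label{eqn:hermite}
f[x_0,\dots,x_n]=\frac1{2\pi i}\oint\frac{f(z)\,dz}{(z-x_0)\cdots(z-x_n)}.
\end{equation}
The following theorem is used only for the upper bound in \eqref{eqn:main} at $(p,q)=(\infty,1)$.

\begin{Theorem}[{Aleksandrov and Peller \cite{AP1}, see also \cite[Section 1]{AP2}}]\label{thm:AP}
There is an absolute constant $C$ such that
\[
\norm{f(A)-f(B)}\le C\delta\,(1+\log(1/\delta))
\]
whenever $f$ is $1$-Lipschitz on $\R$, $|f|\le1$, $0<\delta\le1$, and $A,B$ are self-adjoint with $\norm{A-B}\le\delta$.
\end{Theorem}

The next one is used only for Corollary \ref{cor:zygmund}. Let $(\Delta_j)_{j\in\Z}$ be a smooth Littlewood--Paley decomposition on $\R$, and let $\norm f_{B}=\sum_j2^j\norm{\Delta_jf}_{L^1}$ be the seminorm of the homogeneous Besov space $B^1_{1,1}$.

\begin{Theorem}[{Peller \cite[Chapter 6]{Pe}}]\label{thm:Peller}
Let $f\in L^2(\R)$ be real and compactly supported. The kernel $f[x,y]$ defines a trace class operator on $L^2(\R)$ if and only if $\norm f_B<\infty$, and its trace norm is comparable to $\norm f_B$ with absolute constants.
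\end{Theorem}

\section{Non-tracial Wasserstein distance}\label{sec:distance}

We first explain why Definition \ref{def:D} uses the operator norm. Theorem \ref{thm:duality} then follows from the three lemmas of this section.

\begin{Remark}\label{rem:degenerate}
Suppose that $\mu,\nu\in\Pc_c(\R)$ have the same mean and variance. Let $A$ and $B$ be their Jacobi matrices on $\ell^2$, padded with zeros if they are finite. They have distributions $\mu$ and $\nu$ at the first basis vector $\xi$, and their first columns agree. Hence $(A-B)\xi=0$, and $\langle|A-B|^p\xi,\xi\rangle=0$ for every finite $p$. A similar defect of the root-mean-square error is known in quantum measurement theory \cite{BLW}.
\end{Remark}

\begin{Lemma}\label{lem:metric}
The function $\Dc$ is a metric on $\Pc_c(\R)$ that satisfies $\Dc\le W_\infty$ and \eqref{eqn:D_subadditive}.
\end{Lemma}

\begin{proof}
Classical couplings give $\Dc\le W_\infty$, and symmetry is clear. The resolvent identity gives $|G_\mu(z)-G_\nu(z)|\le\Dc(\mu,\nu)/(\operatorname{Im}z)^2$, so $\Dc$ separates measures.

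For the triangle inequality, let $A,B$ on $\Hc$ have distributions $\mu,\nu$ at $\xi$, and let $B',C$ on $\Hc'$ have distributions $\nu,\lambda$ at $\xi'$. By \eqref{eqn:cyclic} we may assume that
\[
\Hc=L^2(\nu)\oplus\Hc_1,\qquad\Hc'=L^2(\nu)\oplus\Hc_2,\qquad B=Y\oplus B_1,\qquad B'=Y\oplus B_2,
\]
where $Y$ is multiplication by the variable and $\xi=\xi'=1$. On $L^2(\nu)\oplus\Hc_1\oplus\Hc_2$, extend $A$ by $B_2$ on $\Hc_2$ and extend $C$ by $B_1$ on $\Hc_1$. The extensions have distributions $\mu$ and $\lambda$, and their distances to $Y\oplus B_1\oplus B_2$ are $\norm{A-B}$ and $\norm{B'-C}$. Hence $\Dc(\mu,\lambda)\le\norm{A-B}+\norm{B'-C}$.

Finally, let $A_i,B_i$ have distributions $\mu_i,\nu_i$ at $\xi_i\in\Hc_i$. Then $j_1(A_1)+j_2(A_2)$ and $j_1(B_1)+j_2(B_2)$ have distributions $\mu_1\circledast\mu_2$ and $\nu_1\circledast\nu_2$ at the same vector. Their difference has norm at most $\norm{A_1-B_1}+\norm{A_2-B_2}$, which gives \eqref{eqn:D_subadditive}.
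\end{proof}

The lower bound in \eqref{eqn:duality} is a form of the Birman--Solomyak formula for $f(B)-f(A)$, see \cite{BS}.

\begin{Lemma}
For $\mu,\nu\in\Pc_c(\R)$ we have $\Kc(\mu,\nu)\le\Dc(\mu,\nu)$.
\end{Lemma}

\begin{proof}
Let $A,B$ have distributions $\mu,\nu$ at $\xi$, and let $X,Y$ be multiplication by the variable on $L^2(\mu)$ and $L^2(\nu)$. By \eqref{eqn:cyclic}, the operator $T=V_B^*V_A$ satisfies
\[
T1=1,\qquad T^*1=1,\qquad YT-TX=V_B^*(B-A)V_A.
\]
Condition \eqref{eqn:loewner} says that $YZ-ZX=f1^*-1f^*$. Therefore
\[
\int f\,d\nu-\int f\,d\mu=\Tr\big(T^*(YZ-ZX)\big)=\Tr\big((YT-TX)^*Z\big)\le\norm{A-B}\,\norm Z_1.\qedhere
\]
\end{proof}

For the converse we must construct a unitary operator that almost commutes with the variable and maps one prescribed vector to another. These conditions are not convex, but the Cayley transform reduces them to a convex problem.

\begin{Lemma}
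For $\mu,\nu\in\Pc_c(\R)$ we have $\Dc(\mu,\nu)\le2\Kc(\mu,\nu)$.
\end{Lemma}

\begin{proof}
We work in the real Hilbert space $L^2(m)$, where $m=\mu+\nu$, and let $X$ be multiplication by the variable. Put
\[
a=\sqrt{d\mu/dm},\qquad b=\sqrt{d\nu/dm},\qquad c=a+b.
\]
Then $a^2+b^2=1$ and $1\le c\le\sqrt2$. The operator $X$ has distribution $\mu$ at $a$ and distribution $\nu$ at $b$. Fix $h>\Kc(\mu,\nu)$, and let $\mathcal S$ be the space of finite rank operators $S$ with $S^*=-S$. We claim that $b-a$ belongs to the norm closure of the symmetric convex set
\[
\mathcal C=\{Sc\ :\ S\in\mathcal S,\ \norm{[X,S]}\le h\}.
\]

Suppose not. Then some $u\in L^2(m)$ satisfies $\langle b-a,u\rangle>1$ and $|\langle v,u\rangle|\le1$ for all $v\in\mathcal C$. By homogeneity, $|\langle Sc,u\rangle|\le\norm{[X,S]}/h$ for all $S\in\mathcal S$. The functional $[X,S]\mapsto\langle Sc,u\rangle$ is thus well defined, and by the Hahn--Banach theorem it extends to the compact operators with norm at most $1/h$. So there is an operator $Z_0$ with $\norm{Z_0}_1\le1/h$ and
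\[
\Tr(Z_0[X,S])=\langle Sc,u\rangle\qquad\text{for all }S\in\mathcal S.
\]
Since each $[X,S]$ is symmetric, we may take $Z_0$ symmetric. The last identity can be written as
\[
\Tr([X,Z_0]\,S)=\tfrac12\Tr\big((uc^*-cu^*)\,S\big).
\]
Both $[X,Z_0]$ and $uc^*-cu^*$ are antisymmetric, so $2[X,Z_0]=uc^*-cu^*$. This means that \eqref{eqn:loewner} holds for
\[
f=\frac uc\qquad\text{and}\qquad Z(y,x)=\frac{2Z_0(y,x)}{c(x)c(y)}.
\]
Write $Z_0=\sum_n\lambda_ne_ne_n^*$ with $(e_n)$ orthonormal. As an operator from $L^2(\mu)$ to $L^2(\nu)$, the kernel $Z$ has trace norm at most
\[
\sum_n2|\lambda_n|\,\norm{e_n/c}_{L^2(\mu)}\norm{e_n/c}_{L^2(\nu)}
\le\sum_n|\lambda_n|\int\frac{e_n^2}{c^2}\,dm\le\frac1h.
\]
On the other hand, $\int f\,d\nu-\int f\,d\mu=\int f\,(b^2-a^2)\,dm=\langle b-a,u\rangle>1$. Hence $\Kc(\mu,\nu)>h$, a contradiction. The claim follows.

Choose $S_n\in\mathcal S$ with $\norm{[X,S_n]}\le h$ and $S_nc\to b-a$. We have $\norm{(1-S_n)^{-1}}\le1$, and
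\[
U_n=(1-S_n)^{-1}(1+S_n)=2(1-S_n)^{-1}-1
\]
is orthogonal. Moreover,
\[
[X,U_n]=2(1-S_n)^{-1}[X,S_n](1-S_n)^{-1}
\quad\text{and}\quad
U_na-b=(1-S_n)^{-1}\big(S_nc-(b-a)\big).
\]
Thus $\norm{[X,U_n]}\le2h$ and $U_na\to b$. Let $R_n$ be a plane rotation taking $U_na$ to $b$, so that $\norm{R_n-1}\to0$. After complexification, $X$ and $(R_nU_n)^*X(R_nU_n)$ have distributions $\mu$ and $\nu$ at $a$. The norm of their difference is $\norm{[X,R_nU_n]}\le2h+o(1)$. Letting $n\to\infty$ and then $h\downarrow\Kc(\mu,\nu)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zygmund}]
The function $\phi'$ is the difference of the two distribution functions. These functions and their inverses are $M$-Lipschitz, which gives the statement about $W_\infty$.

Let $J=[-1,1]$, and let $\Lambda$ be the first supremum in the corollary. By the bounds on the densities, $[f]_{\mu,\nu}$ is within a factor $M$ of the trace norm of $f[x,y]$ on $L^2(J)$. The tent function $f(s)=(t-|s-x|)_+$ satisfies $\norm f_B\le Ct$ and
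\[
\int f\,d(\mu-\nu)=\phi(x+t)-2\phi(x)+\phi(x-t).
\]
Theorem \ref{thm:Peller} therefore gives $\Lambda\le CM\,\Kc(\mu,\nu)$.

Conversely, let $[f]_{\mu,\nu}\le1$. Subtract a constant so that $\int_Jf=0$, and extend $f$ by zero outside $J$. The Hilbert--Schmidt norm of $f[x,y]$ on $L^2(J)$ is at most $M$, so $\norm f_{L^2}\le M$. Fix a smooth $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-\frac34,\frac34]$. For $x\ne y$,
\[
(\chi f)[x,y]=\ind_J(x)\chi(y)f[x,y]+f(x)\chi[x,y]+\ind_{\R\setminus J}(x)f(y)\chi[x,y].
\]
The first kernel on the right has trace norm at most $CM$. For the other two, note that $x\mapsto\chi[x,\cdot\,]$ is a smooth map into $L^2(\R)$. Cutting it off inside $(-\pi,\pi)$ and expanding in a Fourier series gives $\chi[x,y]=\sum_ne^{inx}v_n(y)$ for $x\in J$, with $\sum_n\norm{v_n}_{L^2}<\infty$. Hence the second kernel, and by symmetry the third, has trace norm at most $C\norm f_{L^2}$. By Theorem \ref{thm:Peller}, $\norm{\chi f}_B\le CM$.

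The standard Littlewood--Paley estimate for the Zygmund class gives $\norm{\Delta_j\phi''}_{L^\infty}\le C2^j\Lambda$. Since $\chi f$ and $\phi''$ belong to $L^2(\R)$, we obtain
\[
\Big|\int f\,d(\mu-\nu)\Big|=\Big|\int\chi f\,\phi''\,dx\Big|\le C\norm{\chi f}_B\,\Lambda\le CM\Lambda.
\]
Thus $\Kc(\mu,\nu)\asymp\Lambda$, and \eqref{eqn:duality} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The proof has seven steps. Steps I--IV establish \eqref{eqn:critical}, Step V deduces all the upper bounds, and Steps VI and VII give the matching examples.

\begin{Notation}
For $0<\theta\le2$, let $\Fc_\theta$ be the set of smooth functions $f:\R\to\R$ with $|f'|\le1$ such that, for all $x,y\in\R$,
\[
\begin{cases}
|f'(x)-f'(y)|\le|x-y|^\theta, & \text{if }\theta\le1,\\
|f''(x)|\le1\ \text{ and }\ |f''(x)-f''(y)|\le|x-y|^{\theta-1}, & \text{if }\theta>1.
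\end{cases}
\]
\end{Notation}

We need two lemmas about this class. The first is a version of Rio's comparison between Wasserstein and Zolotarev distances \cite{Ri}. We include a proof because our measures need not have matching moments.

\begin{Lemma}\label{lem:rio}
If $0<\theta\le2$ and $\alpha,\beta\in\Pc([-2,2])$ are finitely supported, then
\[
W_{1+\theta}(\alpha,\beta)^{1+\theta}\le C\sup_{f\in\Fc_\theta}\int f\,d(\beta-\alpha),
\]
with $C$ an absolute constant.
\end{Lemma}

\begin{proof}
Let $H(x)=\alpha((-\infty,x])-\beta((-\infty,x])$, so that $\int f\,d(\beta-\alpha)=\int f'H\,dx$. Let $J=(a,b)$ run over the interiors of the finitely many maximal intervals on which $H$ is strictly positive or strictly negative. On $J$ put
\[
\psi(x)=\frac{(x-a)(b-x)}{b-a}\qquad\text{and}\qquad g=\operatorname{sign}(H)\,\psi^\theta,
\]
and let $g=0$ elsewhere. On $J$ we have
\[
\tfrac12\operatorname{dist}(x,\partial J)\le\psi(x)\le|J|/4\le1,\qquad|\psi'|\le1,\qquad|\psi''|=2/|J|.
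\]
If $\theta\le1$, then $g$ is $\theta$-H\"older with constant $1$ on each $J$ and vanishes at the endpoints. Hence it is $\theta$-H\"older with constant $2$ on $\R$. If $\theta>1$, then $g'=\pm\theta\psi^{\theta-1}\psi'$ is bounded by $2$ and vanishes at the endpoints, and for $x,y\in J$,
\[
|g'(x)-g'(y)|\le\theta\big(|x-y|^{\theta-1}+2|J|^{\theta-2}|x-y|\big)\le6|x-y|^{\theta-1}.
\]
The same bound then holds on $\R$ with constant $12$. In both cases, the mollifications of a primitive of $g/12$ belong to $\Fc_\theta$. So the supremum in the statement is at least $\frac1{12}\int gH\,dx$.

Let $(U,V)$ be the quantile coupling of $\alpha$ and $\beta$. The events $\{U\le x<V\}$ and $\{V\le x<U\}$ have probabilities $H(x)_+$ and $H(x)_-$. In particular, the open segment between $U$ and $V$ is almost surely empty or contained in a single $J$. Therefore
\[
\int gH\,dx=\E\int_{U\wedge V}^{U\vee V}|g|\,dx
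\ge\E\int_{U\wedge V}^{U\vee V}\Big(\frac{\operatorname{dist}(x,\{U,V\})}2\Big)^\theta dx
=\frac{\E|U-V|^{1+\theta}}{4^\theta(1+\theta)}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:divided}
If $f\in\Fc_\theta$ and $s,s'\ne x$, then
\[
|f[x,x,s]|\le|x-s|^{-(1-\theta)_+}
\qquad\text{and}\qquad
|f[x,x,s,s']|\le12\,\big(|x-s|\,|x-s'|\big)^{\theta/2-1}.
\]
\end{Lemma}

\begin{proof}
Let $R$ be $f$ minus its Taylor polynomial at $x$, of degree one if $\theta\le1$ and of degree two if $\theta>1$. Then $|R(s)|\le|s-x|^{1+\theta}$ and $|R'(s)|\le|s-x|^\theta$. Hence $h(s)=R(s)/(s-x)^2$ satisfies
\[
|h(s)|\le|s-x|^{\theta-1}\qquad\text{and}\qquad|h'(s)|\le3|s-x|^{\theta-2}.
\]
The first inequality of the lemma follows from $f[x,x,s]=h(s)$ if $\theta\le1$, and from $|f''|\le1$ if $\theta>1$.

In both cases $f[x,x,s,s']=h[s,s']$. We may assume that $u=|x-s|$ is at most $v=|x-s'|$. If $|s-s'|\le v/2$, the segment from $s$ to $s'$ stays at distance at least $v/2$ from $x$, so $|h[s,s']|\le12v^{\theta-2}$. Otherwise $|h[s,s']|\le2(u^{\theta-1}+v^{\theta-1})/v$. Since $u\le v$ and $0<\theta\le2$, both $v^{\theta-2}$ and $u^{\theta-1}/v$ are at most $(uv)^{\theta/2-1}$.
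\end{proof}

In Steps I--IV, the measures $\mu,\nu,\rho\in\Pc([-1,1])$ are finitely supported.

\medskip
\noindent\textbf{Step I.}
Let $\alpha=\mu\uplus\rho$. For a compact interval $I$, put $d_I(x)=\max_{s\in I}|x-s|$. We show that there is a real signed measure $\sigma$, carried by the support of $\alpha$, such that
\begin{equation}\label{eqn:sigma}
G_\alpha=G_\mu\,(1+G_\sigma),\qquad|\sigma|(\R)\le1,
\end{equation}
and such that every compact interval $I$ of positive length satisfies
\begin{equation}\label{eqn:two_weight}
|\sigma|(I)^2\int\frac{\mu(dx)}{d_I(x)^2}\le2\,\alpha(I).
\end{equation}
When $\rho$ is a point mass, \eqref{eqn:two_weight} is a two-weight Muckenhoupt condition of the kind familiar for rank-one perturbations, see \cite{NV,LT}.

On $L^2(\mu)\otimes L^2(\rho)$, consider the Boolean model $A=X\otimes P_2+P_1\otimes Y$ from \eqref{eqn:models}, where $X$ and $Y$ are multiplication by the variables. It has distribution $\alpha$ at $\xi=1\otimes1$. For $\operatorname{Im}z>0$, put $w=((z-X)^{-1}1)\otimes1$ and $\eta=1\otimes(Y1)$. Then
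\[
(z-A)w=\xi-G_\mu(z)\,\eta.
\]
The function $k=V_A^*\eta\in L^2(\alpha)$ is real, because $A$, $\xi$ and $\eta$ are real, and its norm is at most $\norm\eta\le1$. Define $\sigma(ds)=k(s)\alpha(ds)$. Applying $V_A^*$ to the last identity gives
\begin{equation}\label{eqn:transform}
(V_A^*w)(s)=\frac{1-G_\mu(z)k(s)}{z-s}.
\end{equation}
Since $\langle w,\xi\rangle=G_\mu(z)$, integrating \eqref{eqn:transform} against $\alpha$ yields $G_\mu=G_\alpha-G_\mu G_\sigma$. This proves \eqref{eqn:sigma}.

Next, let $Q=\norm w^2=\int|z-x|^{-2}\mu(dx)$, so that $\operatorname{Im}G_\mu(z)=-Q\operatorname{Im}z$. As $k$ is real, the numerator in \eqref{eqn:transform} has modulus at least $|k(s)|\,Q\operatorname{Im}z$. The inequality $\norm{V_A^*w}^2\le Q$ therefore implies
\[
Q\int\frac{(\operatorname{Im}z)^2}{|z-s|^2}\,k(s)^2\,\alpha(ds)\le1.
\]
For $I=[c-r,c+r]$ take $z=c+ir$. The fraction is then at least $1/2$ on $I$, and $|z-x|\le d_I(x)$ for every real $x$. Hence $\int_Ik^2\,d\alpha\cdot\int d_I^{-2}\,d\mu\le2$. Together with $|\sigma|(I)^2\le\alpha(I)\int_Ik^2\,d\alpha$, this gives \eqref{eqn:two_weight}.

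Letting $I$ shrink to an atom of $\mu$ in \eqref{eqn:two_weight}, we also see that $\sigma$ and $\mu$ have disjoint supports.

\medskip
\noindent\textbf{Step II.}
For $0\le a<1$ and $x$ in the support of $\mu$, let $U_a(x)=\int|x-s|^{-a}\,|\sigma|(ds)$. We prove that
\begin{equation}\label{eqn:potential}
\norm{U_a}_{L^{2/a}(\mu)}\le\frac5{1-a}.
\end{equation}
For $a=0$ the norm is that of $L^\infty(\mu)$, and the bound follows from \eqref{eqn:sigma}. Suppose that $a>0$.

Fix $0<t\le|\sigma|(\R)$. For $x$ in the support of $\mu$, let $\ell_t(x)$ be the smallest radius of a closed interval centered at $x$ with $|\sigma|$-measure at least $t$, and call this interval $I_x$. By Step I, $\ell_t(x)>0$. Go through the intervals $I_x$ in order of increasing radius, keeping each one that is disjoint from those already kept. This produces disjoint intervals $I_1,\dots,I_n$. Every $I_x$ meets some $I_j$ of radius at most $\ell_t(x)$, and then $d_{I_j}(x)\le3\ell_t(x)$. By \eqref{eqn:two_weight},
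\[
\int\frac{\mu(dx)}{\ell_t(x)^2}\le9\sum_{j=1}^n\int\frac{\mu(dx)}{d_{I_j}(x)^2}\le\frac{18}{t^2}\sum_{j=1}^n\alpha(I_j)\le\frac{18}{t^2}.
\]
The map $t\mapsto\ell_t(x)$ is the quantile function of $|x-s|$ under $|\sigma|(ds)$, so
\[
U_a(x)=\int_0^{|\sigma|(\R)}\ell_t(x)^{-a}\,dt.
\]
Minkowski's inequality now gives $\norm{U_a}_{L^{2/a}(\mu)}\le18^{a/2}\int_0^1t^{-a}\,dt$, which implies \eqref{eqn:potential}.

\medskip
\noindent\textbf{Step III.}
Fix $1\le p<\infty$, with conjugate exponent $p'$, and let $\pi$ be an optimal coupling for $W_p(\mu,\nu)$. For $0\le\tau\le1$, let $\mu_\tau$ be the law of $x_\tau=(1-\tau)x+\tau y$ under $\pi$. Put $\alpha_\tau=\mu_\tau\uplus\rho$, and let $\sigma_\tau$ be the measure that Step I associates with $\mu_\tau$ and $\rho$.

By \eqref{eqn:F}, the difference $1/G_{\alpha_\tau}-1/G_{\mu_\tau}$ does not depend on $\tau$. Differentiating it and using \eqref{eqn:sigma}, we obtain on the circle $|z|=3$
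\[
\partial_\tau G_{\alpha_\tau}(z)=\big(1+G_{\sigma_\tau}(z)\big)^2\int\frac{y-x}{(z-x_\tau)^2}\,\pi(dx,dy).
\]
For a polynomial $f$, formula \eqref{eqn:hermite} then gives
\[
\frac d{d\tau}\int f\,d\alpha_\tau=\int(y-x)\,\Phi_\tau(x_\tau)\,\pi(dx,dy),
\]
where
\[
\Phi_\tau(x)=f'(x)+2\int f[x,x,s]\,\sigma_\tau(ds)+\iint f[x,x,s,s']\,\sigma_\tau(ds)\sigma_\tau(ds').
\]
By H\"older's inequality,
\begin{equation}\label{eqn:interpolation}
\Big|\int f\,d(\nu\uplus\rho)-\int f\,d(\mu\uplus\rho)\Big|\le W_p(\mu,\nu)\sup_{0\le\tau\le1}\norm{\Phi_\tau}_{L^{p'}(\mu_\tau)}.
\end{equation}
Since $|\sigma_\tau|(\R)\le1$, both sides are continuous in $f$ for the norm of $C^3([-2,2])$. Hence \eqref{eqn:interpolation} holds for every smooth $f$.

\medskip
\noindent\textbf{Step IV.}
Take $\theta=2/p$ and $f\in\Fc_\theta$, and note that $1-\theta/2=1/p'$. On the support of $\mu_\tau$, Lemma \ref{lem:divided} gives
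\[
|\Phi_\tau|\le1+2\,U_{(1-\theta)_+}+12\,U_{1/p'}^2,
\]
where the functions $U_a$ are built from $\sigma_\tau$. If $p\le2$, the middle term is at most $2$. If $p>2$, then $p'\le2\le2/(1-\theta)$, and by \eqref{eqn:potential} the middle term has norm at most $5p$ in $L^{p'}(\mu_\tau)$. For the last term, \eqref{eqn:potential} with $a=1/p'$ gives
\[
\norm{U_{1/p'}^2}_{L^{p'}(\mu_\tau)}=\norm{U_{1/p'}}_{L^{2p'}(\mu_\tau)}^2\le25p^2.
\]
The right-hand side of \eqref{eqn:interpolation} is therefore at most $Cp^2\,W_p(\mu,\nu)$. By Lemma \ref{lem:rio}, inequality \eqref{eqn:critical} holds for finitely supported measures.

\medskip
\noindent\textbf{Step V.}
We now prove the upper bounds in \eqref{eqn:main}. Let $p<\infty$ and $q_0=1+2/p$. A mixture of couplings is a coupling of the mixtures, so $W_{q_0}^{q_0}$ is jointly convex. For finitely supported measures, \eqref{eqn:mixture} and \eqref{eqn:critical} thus give
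\begin{align*}
W_{q_0}(\rho\rhd\mu,\rho\rhd\nu)^{q_0}&\le\int W_{q_0}(\delta_x\uplus\mu,\delta_x\uplus\nu)^{q_0}\,\rho(dx)\le C_pW_p(\mu,\nu),\\
W_{q_0}(\mu\rhd\rho,\nu\rhd\rho)^{q_0}&\le\int W_{q_0}(\delta_x\uplus\rho,\delta_y\uplus\rho)^{q_0}\,\pi(dx,dy)\le C_p\int|x-y|\,d\pi\le C_pW_p(\mu,\nu).
\end{align*}
These inequalities and \eqref{eqn:critical} extend to all of $\Pc([-1,1])$, because the convolutions are weakly continuous and Wasserstein distances of finite order metrize weak convergence on a compact interval. Changing one factor at a time, we get
\[
\omega^{\circledast}_{p,q_0}(\varepsilon)\le2\,(C_p\,\varepsilon)^{1/q_0},\qquad\circledast\in\{\uplus,\rhd\}.
\]
For $q\le q_0$ we use $W_q\le W_{q_0}$. For $q\ge q_0$ we use $W_q^q\le4^{q-q_0}W_{q_0}^{q_0}$, which holds on $\Pc([-2,2])$. Since $1/q_0=p/(p+2)$, this proves the upper bound for every finite $p$.

If $p=\infty$ and $q>1$, choose a finite $\tilde p\ge1$ with $1+2/\tilde p\le q$. Then $\omega^{\circledast}_{\infty,q}(\varepsilon)\le\omega^{\circledast}_{\tilde p,q}(\varepsilon)\le C_q\,\varepsilon^{1/q}$.

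Finally, let $(p,q)=(\infty,1)$. By Lemma \ref{lem:metric}, the two convolutions are the distributions, at one vector, of operators $A,B$ with $\norm{A-B}\le2\varepsilon$. A $1$-Lipschitz function on $[-2,2]$ that vanishes at $0$ extends to a $1$-Lipschitz function on $\R$ bounded by $2$. Theorem \ref{thm:AP} and the classical Kantorovich--Rubinstein formula give $\omega^{\circledast}_{\infty,1}(\varepsilon)\le C\varepsilon\log(1/\varepsilon)$.

\medskip
\noindent\textbf{Step VI.}
We turn to the lower bounds. Since $\omega^{\circledast}_{p,q}$ is non-decreasing, it suffices to consider small $\varepsilon$. In all the examples $\mu_1=\nu_1$ is a point mass, so by \eqref{eqn:mixture} they serve for both convolutions.

For $\lambda_{t,y}=(1-t)\delta_0+t\delta_y$, formula \eqref{eqn:F} gives
\begin{equation}\label{eqn:two_point}
G_{\delta_1\uplus\lambda_{t,y}}(z)=\frac{z-(1-t)y}{(z-1)(z-y)-ty}.
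\end{equation}
First take $t=g^2$ with $0<g\le1/4$, and compare $y=1$ with $y=1-g$. We have $W_p(\lambda_{t,1},\lambda_{t,1-g})\le g^{1+2/p}$. The two convolutions are supported on
\[
\{1\pm g\}\qquad\text{and}\qquad\Big\{1-\tfrac g2\pm g\sqrt{\tfrac54-g}\Big\},
\]
and these sets are at distance at least $g/3$ from each other. The choice $g=\varepsilon^{p/(p+2)}$ gives $\omega^{\circledast}_{p,q}(\varepsilon)\ge\varepsilon^{p/(p+2)}/3$.

Next take $t=1/2$ and $1/2\le y\le1$. By \eqref{eqn:two_point}, the atoms of $\delta_1\uplus\lambda_{1/2,y}$ and their masses are
\[
\frac{1+y\pm\sqrt{1+y^2}}2\qquad\text{and}\qquad\frac12\pm\frac1{2\sqrt{1+y^2}}.
\]
The lower atom is below $0.3$ and the upper atom is above $1.3$. When $y$ goes from $1$ to $1-\varepsilon$, the masses change by at least $\varepsilon/6$. So every coupling of the two convolutions moves mass at least $\varepsilon/6$ over a distance at least $1$. Since $W_p(\lambda_{1/2,1},\lambda_{1/2,1-\varepsilon})\le\varepsilon$, we get $\omega^{\circledast}_{p,q}(\varepsilon)\ge(\varepsilon/6)^{1/q}$. This proves the lower bound in \eqref{eqn:main} for $(p,q)\ne(\infty,1)$.

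\medskip
\noindent\textbf{Step VII.}
It remains to produce the logarithm. We use a Cantor-type measure with $N$ scales, each of which contributes a multiple of $\varepsilon$. Let $r\le1/10$ be a small positive number and let $N\ge1$. The constants in the $O(\cdot)$ terms below depend on neither $r$ nor $N$.

For $e\in\{-1,1\}^N$, define
\[
s_e=\sum_{j=1}^Ne_jr^j\qquad\text{and}\qquad f(s_e)=\sum_{j=1}^N(-1)^je_jr^j.
\]
Let $\alpha$ be the uniform measure on the points $s_e$, which lie in $[-\frac19,\frac19]$ and are at least $2r^N$ apart. Put $L(s,s')=f[s,s']$ for distinct atoms, and $L(s,s)=0$. If $e$ and $e'$ first differ at the index $j$, then
\begin{equation}\label{eqn:L}
L(s_e,s_{e'})=(-1)^j+O(r).
\end{equation}
In particular $|L|\le2$ for small $r$. We also write $L$ for the operator on $L^2(\alpha)$ with this kernel. Let $A$ be multiplication by the variable on $L^2(\alpha)$, let $P$ be the projection onto the constants, and put $X=A+P/2$. If $x$ is not an atom of $\alpha$ and $G_\alpha(x)=2$, then $s\mapsto(s-x)^{-1}$ is an eigenvector of $X$ with eigenvalue $x$.

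\smallskip
\emph{Eigenvectors close to Haar functions.}
A cylinder of level $j\in\{1,\dots,N\}$ is a set $I$ of atoms obtained by fixing $e_1,\dots,e_{j-1}$. It has mass $\alpha(I)=2^{1-j}$ and center $c_I=\sum_{i<j}e_ir^i$. Let $h_I$ be the function equal to $e_j$ on $I$ and to $0$ elsewhere.

For $|\tau|\le1/2$, put $x=c_I+\tau r^j$ and $v(s)=r^j/(s-x)$. The point $x$ lies in the gap between the two halves of $I$, and on $I$ we have $v=(e_j-\tau)^{-1}+O(r)$. For $i<j$, the atoms whose sequence first departs from that of $I$ at the index $i$ have total mass $2^{-i}$, and they satisfy $|v|\le r^{j-i}$. Consequently,
\[
\int_{\R\setminus I}(|v|+v^2)\,d\alpha=O(r)\,\alpha(I)
\qquad\text{and}\qquad
-\frac{r^jG_\alpha(x)}{\alpha(I)}=\frac\tau{1-\tau^2}+O(r).
\]
Since $2r^j/\alpha(I)=(2r)^j=O(r)$, the intermediate value theorem gives, for small $r$, a solution of $G_\alpha(x)=2$ with $\tau=O(r)$. The corresponding eigenvector $v_I$ of $X$ satisfies
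\begin{equation}\label{eqn:haar}
\norm{v_I-h_I}_{L^1(\alpha)}=O(r)\,\alpha(I)
\qquad\text{and}\qquad
\norm{v_I}_{L^2(\alpha)}^2=(1+O(r))\,\alpha(I).
\end{equation}
Different cylinders give eigenvalues in different gaps, so the vectors $v_I$ are orthogonal.

Two independent points of $I$ first differ at the index $i\ge j$ with probability $2^{j-i-1}$. By \eqref{eqn:L},
\[
(-1)^{j+1}\frac{\langle Lh_I,h_I\rangle}{\alpha(I)^2}
=\frac12+\sum_{i=j+1}^N(-1)^{i-j-1}2^{j-i-1}+O(r)\ge\frac12-O(r).
\]
By \eqref{eqn:haar} and $|L|\le2$, replacing $h_I$ with $v_I$ changes the left-hand side by $O(r)$. Let $P_I$ be the orthogonal projection onto the span of $v_I$. We can therefore fix an absolute constant $r\le1/512$ such that
\[
(-1)^{j+1}\Tr(LP_I)\ge\alpha(I)/4
\]
for every $N$ and every cylinder $I$ of level $j$. Define
\[
E=\sum_{j=1}^N(-1)^{j+1}\sum_{I\text{ of level }j}P_I.
\]
This operator is self-adjoint, has norm $1$, commutes with $X$, and satisfies $\Tr(LE)\ge N/4$.

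\smallskip
\emph{The two measures.}
Let $0<\varepsilon\le r^{3N}$, and let $\mu$ and $\nu$ be the distributions of $X$ and $X+\varepsilon E$ at the vector $1$. Both belong to $\Pc([-1,1])$. The two operators commute, so their joint spectral measure is a classical coupling, and $W_\infty(\mu,\nu)\le\varepsilon$. By Section \ref{subsec:convolutions}, $\delta_{-1/2}\uplus\mu=\alpha$, while $\beta=\delta_{-1/2}\uplus\nu$ is the distribution of $A+\varepsilon E$.

Extend $f$ to be constant within distance $r^N/2$ of each atom of $\alpha$, affine between consecutive such intervals, and constant on the two remaining half-lines. The extension is $4$-Lipschitz. For complex $w$ with $|w|\le r^N/4$, define
\[
\Psi(w)=\sum_e\frac{f(s_e)}{2\pi i}\oint_{|z-s_e|=r^N/2}\big\langle(z-A-wE)^{-1}1,1\big\rangle\,dz.
\]
On these circles the resolvent has norm at most $4r^{-N}$, so $\Psi$ is holomorphic and $|\Psi|\le2^N$. For real $w$, the spectrum of $A+wE$ lies within $r^N/4$ of the atoms, and hence $\Psi(w)=\langle f(A+wE)1,1\rangle$. If $E(s,s')$ is the kernel of $E$ with respect to $\alpha$, then differentiating the resolvent and computing residues gives
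\[
\Psi'(0)=\iint L(s,s')E(s,s')\,\alpha(ds)\alpha(ds')=\Tr(LE)\ge N/4.
\]
By Cauchy's estimates and our choices of $\varepsilon$ and $r$,
\[
|\Psi(\varepsilon)-\Psi(0)-\varepsilon\Psi'(0)|\le32\cdot2^Nr^{-2N}\varepsilon^2\le32\,(2r)^N\varepsilon\le\varepsilon/8.
\]
It follows that
\[
4\,W_1(\alpha,\beta)\ge\int f\,d(\beta-\alpha)=\Psi(\varepsilon)-\Psi(0)\ge N\varepsilon/8.
\]
Given $\varepsilon\le r^3$, take the largest $N$ with $\varepsilon\le r^{3N}$. Then $N\asymp\log(1/\varepsilon)$, so $\omega^{\circledast}_{\infty,1}(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$ for an absolute constant $c>0$. This completes the proof of Theorem \ref{thm:main}. \qed

\end{document}
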